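# A Short Proof of Universality for Involutive Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Spanbauer, Freer, and Mansinghka that volume-preserving involutive generative models are universal approximators. We conjugate a swap of coordinates by a single coupling layer. The new state produced by this network is, on every input, the output of an arbitrary ordinary network plus an arbitrarily small multiple of the noise. Universality then follows from one application of the classical approximation theorem and the triangle inequality. We also show that the convergence holds for every value of the noise, that the compactness hypothesis can be dropped, and that $n+1$ auxiliary variables suffice in place of $n+6$.

## 1 Introduction

Many Markov chain Monte Carlo (MCMC) algorithms propose a move by appending an auxiliary variable $\pi$ to the current state $\phi$ and applying an involution, that is, a map equal to its own inverse [1, 2]. When the involution preserves volume, the acceptance ratio needs no Jacobian term.

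Spanbauer, Freer, and Mansinghka [3] introduced neural networks that are involutions by construction, so that such proposals can be learned. Their main theorem says that these networks can approximate, in distribution, any transition on a compact set that is a continuous function of the state and a Gaussian variable. Their proof builds an idealized involution from two piecewise-defined functions. Five lemmas and a comparison of distribution functions then carry the result over to a neural network.

**Contributions.** We prove the same theorem, with the same dimensions and the same kinds of layers, by a direct calculation.

1. We turn any network $F$ into a volume-preserving involutive network whose state output is exactly $F$ plus small noise (Lemma 3.3).
2. We deduce universality from a single inequality (Theorem 4.1). There is no case analysis, no conditioning, and no propagation of errors through layers.
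3. We show that the same argument gives a stronger form of convergence, under weaker hypotheses and with fewer auxiliary variables (Corollary 4.3).

We first review the earlier proof and the ideas we borrow (Section 2). We then construct the network (Section 3) and prove that it is universal (Section 4).

## 2 Background

The only earlier proof that we know is the original one [3, Section 4.1]. It conjugates a permutation by a rescaling and two cascaded coupling layers. That permutation leaves the state coordinates in place. The coupling layers must therefore write the new state themselves, and their inverses must be stopped from erasing it. This is arranged with two gates that read flags stored in the auxiliary variable. The gates are guaranteed to work only on an event of high probability. Once they are replaced by networks, the errors have to be followed through both the forward and the inverse layers.

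We keep two ideas from that proof. One is to aim for the desired transition plus small Gaussian noise [3, Lemma 4.3]. The other is to shrink the noise by a rescaling whose Jacobian cancels under conjugation. The change is that *the permutation moves the new state into place, and the conjugating map never alters the state coordinates*. Its inverse then cannot erase the new state, so no gates are needed.

Involutions of this kind are known in MCMC. Neklyudov et al. [2, Section 3] describe Metropolis–Hastings as a swap of the state with an auxiliary variable. They also discuss leaving a mixing variable fixed and conjugating an involution by a bijection. Closest to our construction, Glatt-Holtz, Krometis, and Mondaini [4, Section 3.2] show that a proposal map which is invertible in its noise argument is the first component of a unique involution. For each fixed $z$, the block in Definition 3.2 below is an instance of their involution.

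Coupling layers are due to Dinh et al. [5, 6]. Koehler, Mehta, and Risteski [7] prove universality of coupling flows by writing function values into spare coordinates, and they use layers of the form $(x,y)\mapsto(x,f(x)+\epsilon y)$, as we do. Their flows are not required to be involutions.

Our contribution is the observation that these ingredients combine into an involutive network in the sense of [3] for which universality is immediate. The proofs below use none of the results mentioned in this section.

## 3 Involutive Neural Networks

In this section we recall the class of networks from [3] and define the one building block that we need.

We write $x_{1..n}$ for the first $n$ coordinates of a vector $x$ and $|x|$ for its Euclidean norm. Tuples of vectors denote concatenations. As in the proof in [3], hidden units use the sigmoid activation, $\psi(s)=1/(1+e^{-s})$, so all networks below induce smooth functions. We identify a network with the function it induces. A smooth bijection is **volume preserving** if its Jacobian determinant has absolute value $1$ everywhere.

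### 3.1 Invertible and involutive networks

The involutive networks of [3, Definition 3.5] are generated by five rules. We use only two of them.

**Definition 3.1 (Involutive network).** An **invertible network** on $\mathbb R^d$ is a bijective network whose inverse is again a network. The class of **involutive networks** on $\mathbb R^d$ contains

- every map that permutes the coordinates by an involution of $\{1,\dots,d\}$;
- the map $g^{-1}\circ\mathcal J\circ g$, whenever $\mathcal J$ is an involutive network and $g$ is an invertible network.

### 3.2 Conjugated swap blocks

Let $n,k\ge1$. We write a point of $\mathbb R^{2n+k}$ as $(\phi,z,y)$, where $\phi\in\mathbb R^n$ is the state and $(z,y)\in\mathbb R^k\times\mathbb R^n$ is the auxiliary variable.

**Definition 3.2 (Conjugated swap block).** Given a network $F\colon\mathbb R^{n+k}\to\mathbb R^n$ and $\epsilon>0$, put

$$
g(\phi,z,y):=\bigl(\phi,\;z,\;F(\phi,z)+\epsilon y\bigr),
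\qquad
S(\phi,z,y):=(y,z,\phi).
$$

The **conjugated swap block** is $\mathcal I_{F,\epsilon}:=g^{-1}\circ S\circ g$.

**Lemma 3.3.** *The block $\mathcal I_{F,\epsilon}$ is a smooth, volume-preserving involutive network. At every point of $\mathbb R^{2n+k}$,*

$$
\mathcal I_{F,\epsilon}(\phi,z,y)_{1..n}=F(\phi,z)+\epsilon y. \tag{$\dagger$}
$$

*Proof.* The map $g$ is a diagonal rescaling followed by an additive coupling layer. Its inverse

$$
g^{-1}(\phi,z,y)=\bigl(\phi,\;z,\;\epsilon^{-1}(y-F(\phi,z))\bigr)
$$

is an additive coupling layer followed by a diagonal rescaling. Thus $g$ is an invertible network, and both $g$ and $g^{-1}$ are smooth. The map $S$ transposes coordinates $i$ and $n+k+i$ for $1\le i\le n$. By Definition 3.1, $\mathcal I_{F,\epsilon}$ is an involutive network.

The Jacobians of $g$ and $g^{-1}$ are triangular, with constant determinants $\epsilon^{n}$ and $\epsilon^{-n}$, and $\det S=\pm1$. By the chain rule, $\mathcal I_{F,\epsilon}$ preserves volume.

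Finally, $S(g(\phi,z,y))=(F(\phi,z)+\epsilon y,\;z,\;\phi)$, and $g^{-1}$ does not change the first $n$ coordinates. This gives $(\dagger)$. ∎

## 4 Universality of Involutive Generative Models

An involutive generative model feeds a state and Gaussian noise to an involutive network and returns the first $n$ output coordinates. By $(\dagger)$, such a model can imitate any ordinary generator $F$. It remains only to choose $F$.

### 4.1 Proof of Universality

The following is Theorem 4.1 of [3], together with the volume-preserving refinement stated there after its proof.

**Theorem 4.1 (Universality).** *Let $n\ge1$, $\pi\sim N(0,\mathrm{Id}_{n+6})$, and $\pi'\sim N(0,1)$. Suppose that $\Omega\subseteq\mathbb R^n$ is compact and $T\colon\mathbb R^n\times\mathbb R\to\Omega$ is continuous. Then there are continuous, volume-preserving involutive networks $\widehat{\mathcal I}_1,\widehat{\mathcal I}_2,\dots$ on $\mathbb R^{2n+6}$ such that, for every $\phi\in\Omega$,*

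$$
\widehat{\mathcal I}_m(\phi,\pi)_{1..n}\longrightarrow T(\phi,\pi')
\quad\text{in distribution as } m\to\infty .
$$

The plan is to let $F$ approximate $T$ on larger and larger compact sets while $\epsilon\to0$. For this we need the classical approximation theorem for ordinary networks, on which [3] also relies. A proof is included in Section 4.2.

**Theorem 4.2 (Cybenko [8], Hornik [9]).** *Let $K\subseteq\mathbb R^a$ be compact, let $f\colon K\to\mathbb R^b$ be continuous, and let $\delta>0$. Then some network $F\colon\mathbb R^a\to\mathbb R^b$ with one sigmoid hidden layer satisfies $|F-f|\le\delta$ on $K$.*

*Proof of Theorem 4.1.* Take $k=6$. For each $m\ge1$, Theorem 4.2 gives a network $F_m$ with

$$
|F_m(\phi,z)-T(\phi,z_1)|\le\frac1m
\qquad\text{for all }(\phi,z)\in\Omega\times[-m,m]^6 .
$$

Let $\widehat{\mathcal I}_m:=\mathcal I_{F_m,1/m}$. By Lemma 3.3, this is a continuous, volume-preserving involutive network on $\mathbb R^{2n+6}$.

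Fix $\phi\in\Omega$ and any value $(z,y)\in\mathbb R^6\times\mathbb R^n$ of $\pi$. For all $m\ge|z|$, identity $(\dagger)$ and the triangle inequality give

$$
\bigl|\widehat{\mathcal I}_m(\phi,z,y)_{1..n}-T(\phi,z_1)\bigr|\le\frac{1+|y|}{m}.
$$

Hence $\widehat{\mathcal I}_m(\phi,\pi)_{1..n}\to T(\phi,\pi_1)$ for every value of $\pi$, and therefore in distribution. Since $\pi_1$ and $\pi'$ have the same law, so do $T(\phi,\pi_1)$ and $T(\phi,\pi')$. ∎

The argument did not use the particular value $k=6$ or the boundedness of $T$, and it yields more.

**Corollary 4.3.** *Let $n,k\ge1$ and let $T\colon\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ be continuous. Then there are smooth, volume-preserving involutive networks $\widehat{\mathcal I}_m$ on $\mathbb R^{2n+k}$ such that $\widehat{\mathcal I}_m(\phi,z,y)_{1..n}\to T(\phi,z)$ uniformly on compact subsets of $\mathbb R^{2n+k}$.*

*Proof.* Choose $F_m$ within $1/m$ of $T$ on $[-m,m]^{n+k}$, and let $\widehat{\mathcal I}_m:=\mathcal I_{F_m,1/m}$. By $(\dagger)$, the error is at most $(1+|y|)/m$ whenever $(\phi,z)$ lies in this cube. ∎

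Taking $k=1$ shows that Theorem 4.1 holds with $n+1$ auxiliary variables, for unbounded $T$, and with one sequence of networks serving every $\phi\in\mathbb R^n$.

### 4.2 Sigmoid networks approximate continuous functions on compact sets

We include a standard proof of Theorem 4.2, so that the whole argument rests on the Stone–Weierstrass theorem. That theorem says that a subalgebra of the real algebra $C(K)$ is uniformly dense if it contains the constants and separates points. Applying it to exponentials is a classical idea; see, for example, [10].

*Proof of Theorem 4.2.* We may assume $b=1$, since networks for the separate output coordinates can be placed side by side. Let $V\subseteq C(K)$ be the closed linear span of the functions $x\mapsto\psi(w\cdot x+c)$, where $w\in\mathbb R^a$ and $c\in\mathbb R$. For all real $s$ and $t$,

$$
0\le e^{s}-e^{t}\psi(s-t)=\frac{e^{2s-t}}{1+e^{s-t}}\le e^{2s-t}.
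$$

Put $s=w\cdot x$, which is bounded on $K$, and let $t\to\infty$. This shows that every function $x\mapsto e^{w\cdot x}$ lies in $V$. The linear span of these exponentials is an algebra that contains the constants and separates points. Hence $V=C(K)$. ∎

## 5 Discussion

We have reduced the universality of involutive generative models to the identity $(\dagger)$. The network has the same overall form as the one in [3], a permutation conjugated by a rescaling and additive coupling, but it contains one approximating network instead of two. That network is evaluated a second time inside $g^{-1}$, possibly far from the region where it is accurate. This needs no estimate, because the second evaluation affects only the auxiliary output.

Comparing the model and the target on the same noise also avoids a difficulty in the last step of the original proof. That step asks for two distribution functions to be within $1/(3m)$ at all continuity points simultaneously, which convergence in distribution does not provide. For $n=1$ and $T\equiv0$, the approximating distribution function is continuous, so the supremum of the gap is at least $1/2$. Our proof has no such step, and it confirms the theorem as stated.

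Like the original theorem, our results concern proposals and give no lower bound on acceptance probabilities. If $\phi'$ is the proposed state, the auxiliary output of our block is $\bigl(z,\ \epsilon^{-1}(\phi-F(\phi',z))\bigr)$, which may lie far in the Gaussian tail when $\epsilon$ is small. Finding involutive networks whose proposals are both accurate and usually accepted is a separate problem.
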